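# Graph Structured Combinatorial Semi-Bandit with Feedback Loops and Hidden Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a combinatorial semi-bandit whose payoff comes from the equilibrium of an unknown nonlinear network on $N$ nodes. Existing guarantees cover feedback loops without noise, or independent noise without loops. We allow loops and noise together. The noise may have arbitrary unknown dependence across nodes and need not have a density. For stable networks with analytic edge functions, we obtain regret $\mathrm{poly}(N,\ln T)\sqrt T$, where the degree of the polynomial does not depend on the number $s$ of arms played at once. The main step is an identification theorem: polynomially many plays of three arms at a time recover every edge function. Analyticity cannot be replaced by smoothness. With smooth edges from a known finite list and independent noise, every policy has worst-case regret $\Omega_s(\min\{T,N^s\})$.

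## I. Introduction

In a *combinatorial semi-bandit*, an agent repeatedly selects at most $s$ of $N$ base arms and observes their signals. There are about $N^s$ choices, so efficient learning requires that plays of one subset predict the payoff of others.

A *Structural Equation Model* (SEM) provides such a link. The selected signals enter a network, travel along its edges and settle in an equilibrium that determines the payoff. Nourani-Koliji, Ghoorchian and Maghsudi [2] introduced this problem for linear edges. Bauschmann and Maghsudi [1] extended it to analytic edge functions, motivated by systems such as railways and power grids.

These systems contain *feedback loops*, since a delay can return to the station where it began. They also contain *hidden confounders*, since one storm affects many stations. Either feature makes the noise at a node dependent on that node's inputs. Least squares, on which [1] and [2] rely, is then inconsistent in general [7]. The analysis in [1] treats cyclic graphs without noise and acyclic graphs with independent noise. We ask whether the network structure still removes the $N^s$ cost when loops and confounded noise are both present.

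**Literature Overview.** Nonlinear semi-bandits with a known monotone reward function are treated in [3]. The guarantees for nonlinear causal bandits in [4], [5] require a known acyclic graph. In online nonlinear control [6], feedback unfolds over observed time steps with fresh Gaussian noise, so regression remains valid.

In econometrics, our model is a simultaneous equations system with a residual index. Matzkin [8] and Berry and Haile [9] prove identification of more general systems of this kind. They work with the exact law of the data, smooth noise densities and instruments that vary in all coordinates together. Estimators that make residuals independent of instruments appear in [10], [11], where identifiability is a hypothesis of the consistency theorems.

For cyclic causal discovery, identification from shifts [12] and finite-sample rates [13], [14] are known in linear models. Sethuraman and Fekri [15] identify an equivalence class of nonlinear cyclic graphs under Gaussian confounding and hard interventions. None of these works bounds the sample size or regret polynomially in $N$ for a nonlinear, cyclic and confounded network.

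**Contribution.** We prove three results.

1. Stable analytic networks admit regret $\mathrm{poly}(N,\ln T)\sqrt T$. The same policy has regret logarithmic in $T$ when the best action is unique. The graph is unknown and may be dense and cyclic. The function class is infinite-dimensional, and the dependence between noise coordinates is unrestricted.
2. All edge functions can be estimated uniformly to accuracy $\varepsilon$ from $\mathrm{poly}(N/\varepsilon)$ non-adaptive plays of three arms each. No faithfulness, completeness or rank condition on the noise is needed.
3. For smooth edge functions, regret can remain linear for order $N^s$ rounds, even when the noise is independent and its law is known.

The results are statistical. Our exponents are large, and our policy uses exhaustive search.

**Outline.** Section II states the problem, Section III gives the policy, and Section IV presents the guarantees. The Appendix contains all proofs.

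**Notation.** Subscripts denote coordinates, $\mathbf 1_k$ is the $k$th unit vector, $\odot$ is the entrywise product and $D$ is the Jacobian. We write $\|\cdot\|$ for the maximum norm and its induced matrix norm.

## II. Problem Statement

Let $1\le s\le N$. The set of *super arms* is $\mathcal X=\{x\in\{0,1\}^N:\|x\|_0\le s\}$. In each round the agent chooses $x\in\mathcal X$. A signal vector $b\sim\mathcal B_1\otimes\dots\otimes\mathcal B_N$ on $[0,1]^N$ and a noise vector $e\sim\mathcal M$ on $\mathbb R^N$ are then drawn, independently of each other and of the past. The *exogenous* vector is $z=x\odot b$, and the *endogenous* vector solves

$$y=F(y)+z+e,\qquad F(y)_i=\sum_{j=1}^N F_{ij}(y_j).\tag{1}$$

The agent observes $(z,y)$ and receives $h^\top y$ for a known $h\in[-1,1]^N$. The operator $F$ and the laws $\mathcal B_i,\mathcal M$ are unknown. Hidden confounding corresponds to dependence between the coordinates of $e$.

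Let $\mu(x)$ be the expected payoff of $x$, and let $x_t$ be the choice in round $t$. The *expected regret* at an unknown horizon $T$ is

$$\mathcal R(T)=T\max_{x\in\mathcal X}\mu(x)-\mathbb E\sum_{t=1}^T\mu(x_t).$$

We write $\Delta_{\min}$ for the smallest positive suboptimality gap.

## III. Decision-Making Strategy

The policy obtains a rough estimate of the network, uses it to construct features in which $\mu$ is almost linear, and eliminates poor super arms using those features.

### A. Online Graph Learning

Fix a *limiter* $c:\mathbb R\to\mathbb R$, meaning a smooth bounded function with $c'>0$ whose derivatives of every order are bounded. Let $J$ be the closure of its range. For $\rho>0$, let $U_\rho\subset\mathbb C$ be the open $\rho$-neighborhood of $J$. Given $M,\kappa\ge1$ and $\lambda\in(0,1]$, let $\mathcal F$ consist of the operators in (1) with the following two properties.

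- *Analytic:* $F_{ij}=f_{ij}\circ c$ and $F_{ij}(0)=0$, where $f_{ij}$ is real on $J$, and is holomorphic and bounded by $M$ on $U_\rho$.
- *Stable:* for every $y$, the matrix $G(y)=(I-DF(y))^{-1}$ exists, with $\|G(y)\|\le\kappa$ and $\lambda\le G_{jj}(y)\le1/\lambda$ for all $j$.

By Hadamard's theorem, a smooth self-map of $\mathbb R^N$ with uniformly bounded inverse Jacobian is a diffeomorphism. Hence $Y_F=(I-F)^{-1}$ exists, and (1) has the unique solution $Y_F(z+e)$. We compare operators by

$$\operatorname{dist}(F,H)=\max_{i,j}\sup_{\mathbb R}|F_{ij}-H_{ij}|.$$

A candidate $H$ assigns the *residual* $e_H=y-H(y)-z$ to each observation. For $H=F$, its law does not depend on $z$. The routine $\mathrm{LEARN}(\varepsilon,\delta)$ tests this property, following the principle of [10], [11].

It plays every three-element super arm equally often. For each triple, it sorts the observations by the position of $z$ in a grid of cubes of side $\xi$. For every $H$ in a $\xi$-net of $\mathcal F$ and every $\Psi$ in a finite family $\mathcal W$, it averages $\Psi(e_H)$ over each cube. The *score* of $H$ is the largest difference between two averages that use the same $\Psi$. The routine returns a candidate $\hat F$ of least score. Appendix B specifies $\xi$, $\mathcal W$ and the number of plays.

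### B. Replay Features

Suppose we have stored signal vectors $b^{(1)},\dots,b^{(n)}$ and $n$ further observations, with residuals $e_H^{(k)}$. The *replay value* of $x$ under $H$ is

$$\hat\mu_H(x)=\frac1n\sum_{k=1}^n h^\top\Big[Y_H\big(x\odot b^{(k)}+e_H^{(k)}\big)-e_H^{(k)}\Big].\tag{2}$$

Each residual vector is kept whole, which preserves the confounding. Let $\mathsf T_k$ be the Chebyshev polynomials rescaled to $J$, and perturb the estimate by

$$(H_\theta)_{ij}=\hat F_{ij}+\sum_{k=0}^{K}\theta_{ijk}\,\mathsf T_k\circ c .$$

The feature vector $\varphi(x)$ consists of the constant $1$ and all Taylor coefficients of order less than $q$ of $\theta\mapsto\hat\mu_{H_\theta}(x)$ at $\theta=0$. Its dimension is at most $d=(N^2(K+1)+1)^q$.

The Taylor expansion in [1] is taken in the signals and leaves a fixed remainder. Ours is taken in the model error, so a constant order $q$ suffices at every accuracy.

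### C. Elimination Algorithm

The size parameter $Q$ is defined in Section IV. The constants $C_0,\dots,C_3$ are fixed, in that order, in the proofs, and $q=\lceil C_0\rceil$.

**Algorithm 1** (confidence $\delta$). Start with all super arms active. Whenever only one remains active, play it from then on. Otherwise, in phase $r=1,2,\dots$, set

$$\varepsilon=2^{-r},\qquad K=\lceil C_1\ln(Q/\varepsilon)\rceil,\qquad \varepsilon_0=\varepsilon^{1/q}(QK)^{-C_2},\qquad n=\lceil(Qd)^{C_3}\varepsilon^{-2}\ln(1/\delta)\rceil,$$

and perform these steps.

1. Obtain $\hat F$ from $\mathrm{LEARN}(\varepsilon_0,\delta)$.
2. For each base arm $i$ contained in an active super arm, play one such super arm $n$ times and store $b_i^{(1)},\dots,b_i^{(n)}$. Play any active super arm $n$ more times and store the observations.
3. Compute $\varphi(x)$ for all active $x$. Among them choose $x^1,\dots,x^{d'}$ whose features form a maximum-volume basis of the span of the active features. By Cramer's rule, $\varphi(x)=\sum_k\gamma_k(x)\varphi(x^k)$ with $|\gamma_k(x)|\le1$.
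4. Play each $x^k$ $n$ times, and let $m_k$ be the median-of-means estimate of its payoff. Put $\tilde\mu(x)=\sum_k\gamma_k(x)m_k$.
5. Deactivate every $x$ whose value $\tilde\mu(x)$ is more than $2\varepsilon$ below the largest active value.

If $s\le2$, skip steps 1 and 2 and let $\varphi(x)$ be the indicator vector of $x$ in $\mathbb R^{\mathcal X}$. To handle the unknown horizon, restart the algorithm in runs of length $T_k=2^{2^k}$, $k\ge0$, using $\delta=T_k^{-2}$.

Steps 3 to 5 combine barycentric spanners [16] with phased elimination for misspecified linear bandits [17].

## IV. Theoretical Analysis

**Assumption IV.1.** The true operator belongs to $\mathcal F$.

**Assumption IV.2.** There are $\ell\in(0,1]$, $\sigma\ge1$ and $R>0$ such that, for every $i$:

- $\mathcal B_i$ has a density of at least $\ell$ on $[0,1]$;
- $\mathbb Ee_i^2\le\sigma^2$;
- under the empty super arm, $\mathbb P(|y_i|>R)\le(4\kappa\sigma)^{-2}$.

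The agent knows the parameters in these assumptions. Set

$$Q=2NM\kappa\sigma/\ell .$$

In the upper bounds, all constants depend only on $(c,\rho,\lambda,R)$. In particular, the exponents do not depend on $N$ or $s$.

**Remark IV.3.** If all node values that can occur lie in $[-R,R]$, take $c$ equal to the identity there, with $c'\le1$ and a slightly larger range. The limiter then has no effect on the data. Any edge functions analytic near $[-R,R]$ and vanishing at zero are allowed, including the polynomial, sine and hyperbolic tangent edges of [1].

Unbounded noise is also covered. If $\sum_j\sup|F_{ij}|\le M'$ for every $i$, Chebyshev's inequality gives the range condition with $R=M'+4\kappa\sigma^2$.

A contraction with $\|DF\|\le\gamma<1$ is stable with $\kappa=1/\lambda=1/(1-\gamma)$. An acyclic network of depth $L$ is stable with $\lambda=1$ and $\kappa=\sum_{k\le L}\sup_y\|DF(y)\|^k$.

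**Theorem IV.4 (Regret).** *Under Assumptions IV.1 and IV.2, the restarted Algorithm 1 satisfies, for all $s$ and all $T\ge3$,*

$$\mathcal R(T)\le (Q\ln T)^{C}\sqrt T .$$

*If the optimal super arm is unique and $\Delta=\min\{\Delta_{\min},1\}$, it also satisfies*

$$\mathcal R(T)\le\big(Q\ln(8/\Delta)\big)^{C}\,\frac{\ln T}{\Delta}.$$

[Appendix C.1]

The dependence on $T$ and $\Delta$ is optimal up to logarithms, since $F=0$ and $s=1$ give an ordinary multi-armed bandit. The proof rests on the next result.

**Theorem IV.5 (Identification from triples).** *Let $s\ge3$ and $\varepsilon,\delta\in(0,1/2]$. Under Assumptions IV.1 and IV.2, $\mathrm{LEARN}(\varepsilon,\delta)$ uses at most $(Q/\varepsilon)^{C_0}\ln(1/\delta)$ rounds. With probability at least $1-\delta$, its output $\hat F\in\mathcal F$ satisfies $\operatorname{dist}(\hat F,F)\le\varepsilon$.* [Appendix B]

In particular, thresholding $\hat F$ recovers the directed graph exactly if every nonzero edge function has supremum norm above $2\varepsilon$.

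Each of the three arms has its own role in the proof. Varying the first shows that a wrong candidate with a low score yields vector fields that nearly preserve the noise law. Varying the second, and continuing analytically, combines those fields into one that is almost constant. Varying the third shows that the noise law is almost invariant along this constant direction, which contradicts its bounded variance.

**Theorem IV.6 (Smooth edges are hard).** *For every $s\ge2$ there are a finite set $\mathcal D_s$ of functions $f\circ c$ with $f\in C^\infty(J)$, and a constant $\gamma_s>0$, with the following property. For every $N\ge1/\gamma_s$, every $T$ and every policy, some instance with all edge functions in $\mathcal D_s$ has*

$$\mathcal R(T)\ge\gamma_s\min\{T,N^s\}.$$

*The instance is stable with $\lambda=1/2$ and $\kappa\le N/\gamma_s$. It satisfies Assumption IV.2 with $\sigma=\ell=1$ and an absolute constant $R$. Its noise coordinates are independent, and the signal and noise laws may be given to the agent.* [Appendix C.2]

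Suppose analyticity is replaced by a bound $M$ on any fixed number of derivatives. Taking $T=N^s$ then rules out every guarantee $Q^CT^{1-a}$ with $C$ and $a>0$ independent of $s$.

## V. Conclusion

Feedback loops and arbitrary hidden confounding leave the regret of a stable analytic network polynomial in its size. Without analyticity, a noisy loop can conceal the best super arm until it is played. It remains open to find the best exponent of $N$, to compute the network estimate in polynomial time, and to allow measurement error in $z$ or $y$.

## Appendix

### A. COMPARISON

| Work | Edges | Graph | Model noise | Regret |
|---|---|---|---|---|
| [2] | linear | acyclic | none | $O(N\ln T)$ |
| [1, Thm. IV.6] | analytic | acyclic | independent | $O(N\ln^2T)$ |
| [1, Prop. IV.4] | analytic | may be cyclic | none | $O(N\sqrt T\ln T)$ |
| Theorem IV.4 | analytic | may be cyclic | any dependence | $\mathrm{poly}(N,\ln T)\sqrt T$ |
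| Theorem IV.6 | smooth | cyclic | independent | $\Omega_s(\min\{T,N^s\})$ |

The first three rows hide gap-dependent factors. The bounds in [1] have a smaller explicit power of $N$ than ours. They also require a Taylor remainder below $\Delta_{\min}/4$, and include an initialization time for which no polynomial bound in $N$ is given.

### B. PROOF OF THEOREM IV.5

#### 1) Notations

Put $P=Q/\varepsilon$. Call a smooth function *tame* if, for every $k\ge0$, its partial derivatives of order $k$ are bounded by $P^{O_k(1)}$. Tameness is preserved by differentiation, by sums of $P^{O(1)}$ terms and by products of boundedly many factors. It is also preserved by composition with maps whose first derivatives are tame.

Let $\mathcal Z_k$ be the set of points of $[0,1]^N$ with at most $k$ nonzero coordinates.

#### 2) Auxiliary Results

**Lemma B.1.** *Let $F\in\mathcal F$.*

1. *$Y_F$ is $\kappa$-Lipschitz. The partial derivatives of order $k\ge0$ of $F$ and $Y_F-\mathrm{id}$ are at most $Q^{O_k(1)}$.*
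2. *If $H$ is any separable operator and $y=H(y)+w$, then $\|y-Y_F(w)\|\le\kappa N\operatorname{dist}(F,H)$.*
3. *For a constant $\varrho>1$, truncating the Chebyshev series of $f_{ij}$ at degree $K$ gives error $O(M\varrho^{-K})$ on $J$. For $\xi\le1/2$, the class $\mathcal F$ contains a $\xi$-net of log-size $O(N^2\ln^2(M/\xi))$.*

*Proof.* Cauchy's estimates bound the derivatives of $F$. The rest of part 1 follows from $Y_F-\mathrm{id}=F\circ Y_F$, $DY_F=G\circ Y_F$ and $\partial G=G(\partial DF)G$. For part 2, write $y=Y_F(w+H(y)-F(y))$.

A holomorphic function bounded by $M$ in the Bernstein ellipse of parameter $\varrho$ has truncation error at most $2M\varrho^{-K}/(\varrho-1)$ [18, Thm. 8.2]. The set $U_\rho$ contains such an ellipse around $J$. Take $K=O(\ln(M/\xi))$ and round the coefficients, which are at most $2M$, to precision $\xi/(4K+4)$. Choosing one member of $\mathcal F$ for each rounding pattern that occurs gives the net. ∎

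The next lemma is classical rational interpolation [19]. We include the proof because we need derivatives with respect to the nodes.

**Lemma B.2.** *Fix $c_1>0$. There is $\vartheta<1$ such that, for every $m\ge1$ and $\zeta_0\in J$, there are smooth real functions $\omega_1,\dots,\omega_m$ of the nodes $\zeta_1<\dots<\zeta_m$ in $J$. Whenever consecutive nodes are at least $c_1/m$ apart, they have these properties.*

1. *Their partial derivatives of order $k\ge0$ are at most $e^{O_k(m)}$.*
2. *If $a$ is holomorphic on $U_\rho$ and $|a|\le1$ on $U_{\rho/2}$, then $a(\zeta_0)-\sum_l\omega_la(\zeta_l)$ and its first partial derivatives in the nodes are $O(\vartheta^m)$.*

*Proof.* Map $U_{\rho/2}$ conformally onto the unit disc, preserving the real axis. The map extends continuously to the boundary. On $J$, its derivatives are bounded and its first derivative is bounded away from zero. We may therefore work in the disc, with all points in a fixed interval $[-r,r]$, $r<1$, and with spacing at least $c_2/m$.

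Let $B_l(\zeta)=(\zeta-\zeta_l)/(1-\zeta_l\zeta)$, and define

$$\omega_l=\frac{1-\zeta_l^2}{1-\zeta_l\zeta_0}\prod_{l'\ne l}\frac{B_{l'}(\zeta_0)}{B_{l'}(\zeta_l)}.$$

The residue theorem gives

$$a(\zeta_0)-\sum_l\omega_la(\zeta_l)=\frac1{2\pi \mathrm i}\oint_{|\zeta|=1}\frac{a(\zeta)}{\zeta-\zeta_0}\prod_l\frac{B_l(\zeta_0)}{B_l(\zeta)}\,d\zeta .$$

On the circle $|B_l|=1$, while $|B_l(\zeta_0)|\le\vartheta:=2r/(1+r^2)<1$. Differentiating in one node replaces one factor by a bounded function. This proves part 2.

The reciprocal factors in $\omega_l$ are bounded by

$$\prod_{l'\ne l}\frac2{|\zeta_l-\zeta_{l'}|}\le\frac{(2m/c_2)^{m-1}}{(l-1)!\,(m-l)!}=e^{O(m)}.$$

By the product rule, $k$ differentiations cost a further factor $O_k(m^{2k})$. This proves part 1. ∎

The central lemma exposes every wrong candidate with a short list of tests that does not depend on the noise law.

**Lemma B.3.** *There is $\eta\in(0,1)$ with $\eta\ge P^{-O(1)}$ for which the following holds. Each pair $F,H\in\mathcal F$ with $\operatorname{dist}(F,H)>\varepsilon$ has a list $\mathcal W(F,H)$ of at most $P^{O(1)}$ functions $\Psi:\mathbb R^N\to[-1,1]$, all 1-Lipschitz. For every random vector $e$ satisfying*

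$$\mathbb Ee_i^2\le\sigma^2,\qquad \mathbb P\big(|Y_F(e)_i|>R+1\big)\le(4\kappa\sigma)^{-2}\qquad\text{for all }i,\tag{3}$$

*some $\Psi$ in the list makes*

$$u_\Psi(z)=\mathbb E\,\Psi\big((I-H)(Y_F(z+e))-z\big)$$

*vary by more than $\eta$ over $\mathcal Z_3$.*

*Proof.* It suffices to construct tame tests, since division by $P^{O(1)}$ normalizes them. Let $\eta\le1/16$, and suppose that $u_\Psi$ varies by at most $\eta$ for each test used below. All tameness bounds will be independent of $\eta$, which is chosen last.

*Step 1: Fields that nearly preserve the noise law.* Let $\Phi=(I-H)\circ Y_F$. Its inverse is $(I-F)\circ Y_H$, and both maps have tame first derivatives. Define the tame matrix function

$$V(w)=I-D\Phi(w)^{-1}=(DF-DH)(I-DH)^{-1},\tag{4}$$

where the right side is evaluated at $Y_F(w)$. Write $V_k$ for its $k$th column.

Given a tame $\psi$ and $z\in\mathcal Z_2$, use the test

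$$\Psi(\cdot)=\psi\big(\Phi^{-1}(\cdot+z)-z\big).\tag{5}$$

The chain rule gives $\partial_ku_\Psi(z)=\mathbb E[V_k(e+z)\cdot\nabla\psi(e)]$. The second derivatives of $u_\Psi$ are at most $P^{O(1)}$, and one of the points $z\pm\sqrt\eta\,\mathbf 1_k$ lies in $\mathcal Z_3$. Taylor's theorem yields

$$\big|\mathbb E[V_k(e+z)\cdot\nabla\psi(e)]\big|\le P^{O(1)}\sqrt\eta .\tag{6}$$

*Step 2: An almost constant combination.* Write $H_{ij}=\tilde f_{ij}\circ c$. Choose a column $j$ in which $\operatorname{dist}(F,H)$ is attained, and put

$$a(\zeta)=\big(f'_{kj}(\zeta)-\tilde f'_{kj}(\zeta)\big)_{k=1}^N .$$

The coordinates of $a$ are $O(M)$ on $U_{\rho/2}$. Both operators vanish at zero, so the mean value theorem gives $\zeta_0\in J$ for which

$$a^*=a(\zeta_0),\qquad\alpha=\|a^*\|\ge\varepsilon/|J|.$$

Choose $i$ with $|a_i^*|=\alpha$.

Let $A(w)=Y_F(w)_j$. Stability gives $\|\nabla A\|_1\le\kappa$ and $\lambda\le\partial_jA\le1/\lambda$. By separability, column $j$ of $DF-DH$ depends only on $y_j$. Thus (4) implies

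$$a(c(A(w)))=\sum_k V_k(w)\,\frac{(I-DH(Y_F(w)))_{kj}}{c'(A(w))}.\tag{7}$$

For $l=1,\dots,m$, put $w^l=w+\frac l{2m}\mathbf 1_j$ and $\zeta_l(w)=c(A(w^l))$. Where $|A(w)|<R+5$, all values $A(w^l)$ lie in a fixed compact interval, on which $c'$ is bounded below. The nodes $\zeta_l(w)$ therefore have spacing at least $c_1/m$ for a constant $c_1$. Let $\omega_l(w)$ be their weights from Lemma B.2.

Fix a smooth $\chi:\mathbb R\to[0,1]$ with $|\chi'|\le1$ that equals one on $[-R-1,R+1]$ and vanishes outside $[-R-4,R+4]$. Define $v$ and $\tilde v$ by

$$v(w)=\chi(A(w))\sum_l\omega_l(w)\,a(\zeta_l(w))=\chi(A(w))\,a^*+\tilde v(w).$$

By Lemma B.2, all entries of $\tilde v$ and $D\tilde v$ are $O(\kappa Mm\vartheta^m)$. Choose $m=O(\ln P)$ so that they are at most

$$\tau=\frac{\alpha}{300N^2\kappa\sigma^2}.$$

Equation (7) gives $v(w)=\sum_{l,k}p_{lk}(w)V_k(w^l)$, where

$$p_{lk}(w)=\chi(A(w))\,\omega_l(w)\,\frac{(I-DH(Y_F(w^l)))_{kj}}{c'(A(w^l))}.$$

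These coefficients are tame because $e^{O(m)}=P^{O(1)}$. Hence $v$ is tame, and so is

$$g(w)=\sum_{l,k}\nabla p_{lk}(w)\cdot V_k(w^l).$$

Let $z=t\mathbf 1_n$ with $1\le n\le N$ and $0\le t\le1/2$. Apply (6) at $z+\frac l{2m}\mathbf 1_j\in\mathcal Z_2$ to the function $p_{lk}(\cdot+z)\psi(\cdot)$. Summing over $l$ and $k$ gives

$$\big|\mathbb E[v(e+z)\cdot\nabla\psi(e)+g(e+z)\psi(e)]\big|\le P^{O(1)}\sqrt\eta .\tag{8}$$

*Step 3: The function $g$ is small.* From now on all functions are evaluated at $e$. Take the difference quotient of (8) between $t=0$ and $t=\eta^{1/4}$. Taylor's theorem gives

$$\big|\mathbb E[\partial_nv\cdot\nabla\psi+\psi\,\partial_ng]\big|\le P^{O(1)}\eta^{1/4}.$$

Use $\psi=v_n$ and sum over $n$ to obtain

$$\big|\mathbb E[\operatorname{tr}((Dv)^2)+v\cdot\nabla g]\big|\le P^{O(1)}\eta^{1/4}.$$

Equation (8) with $z=0$ and $\psi=g$ gives the same bound for $|\mathbb E[v\cdot\nabla g+g^2]|$. Subtracting,

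$$\mathbb Eg^2\le\mathbb E\operatorname{tr}((Dv)^2)+P^{O(1)}\eta^{1/4}.\tag{9}$$

Now $Dv=\chi'(A)\,a^*\nabla A^\top+D\tilde v$ and $|a^*\cdot\nabla A|\le\kappa\alpha$. Therefore

$$\operatorname{tr}((Dv)^2)\le\chi'(A)^2\kappa^2\alpha^2+3N^2\kappa\alpha\tau .$$

The first term vanishes unless $|A|>R+1$. Combining (3) and (9) yields

$$\mathbb Eg^2\le\Big(\frac1{16}+\frac1{100}\Big)\frac{\alpha^2}{\sigma^2}+P^{O(1)}\eta^{1/4}.\tag{10}$$

*Step 4: Contradiction.* Fix a smooth function $\varsigma$ that is the identity on $[-4,4]$ and whose derivative is compactly supported with values in $[0,1]$. Put $\psi_0(e)=\sigma\varsigma(e_i/\sigma)$. This function is tame, and $\mathbb E\psi_0^2\le\sigma^2$.

By (3), the event $\{|A|\le R+1,\ |e_i|\le4\sigma\}$ has probability at least $7/8$. On it the nonnegative product $\chi(A)\varsigma'(e_i/\sigma)$ equals one. Hence

$$|\mathbb E[v\cdot\nabla\psi_0]|\ge\tfrac78\alpha-\tau\ge\tfrac34\alpha .$$

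Choose $\eta=P^{-O(1)}$ so small that (10) gives $\mathbb Eg^2\le\alpha^2/(9\sigma^2)$ and the right side of (8) is at most $\alpha/3$. Since $\alpha\ge\varepsilon/|J|$, one value of $\eta$ works for all pairs $F,H$. Equation (8) and the Cauchy–Schwarz inequality now give $|\mathbb E[v\cdot\nabla\psi_0]|\le2\alpha/3$, a contradiction.

We used (8) only for $t\in\{0,\eta^{1/4}\}$ and $\psi\in\{v_1,\dots,v_N,g,\psi_0\}$. The corresponding tests (5) number $P^{O(1)}$, and none depends on the law of $e$. They form $\mathcal W(F,H)$. ∎

The computation leading to (9) parallels the isometry for the divergence operator [20, Sec. 1.3]. It replaces the conditions on derivatives of the log density used in [8], [9].

#### 3) Proof

Let $L=Q^{O(1)}$, with $L\ge1$, bound the Lipschitz constant of $I-H$ for all $H\in\mathcal F$. Choose $\xi=P^{-O(1)}$ with $1/\xi$ an integer and

$$\xi\le\min\{\varepsilon,\ \eta/(48L\kappa N)\}.$$

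Let $\mathcal N$ be the net from Lemma B.1. Let $\mathcal W$ be the union of the lists from Lemma B.3 over all pairs in $\mathcal N$ at distance greater than $\varepsilon$, together with the zero function. Both $\ln|\mathcal N|$ and $\ln|\mathcal W|$ are at most $P^{O(1)}$.

Choose $F^\circ\in\mathcal N$ within $\xi$ of the true $F$. Since $\|Y_F-Y_{F^\circ}\|\le\kappa N\xi\le1$, the true noise satisfies (3) for $F^\circ$. Write $u^\circ_{H,\Psi}$ for the function in Lemma B.3 formed with $F^\circ$ and $H$. It is $2L\kappa$-Lipschitz, and it differs from $\mathbb E[\Psi(e_H)\mid z]$ by at most $L\kappa N\xi$.

Condition on all observed vectors $z$. The mean of a cube average is then within $3L\kappa N\xi\le\eta/16$ of $u^\circ_{H,\Psi}$ at every point of that cube.

Each cube has probability at least $(\ell\xi)^3$ under its triple. Play each triple $P^{O(1)}\ln(1/\delta)$ times. Chernoff's bound controls the number of observations in each cube, and Hoeffding's inequality controls the averages given the vectors $z$. Take a union bound over cubes, $\mathcal N$ and $\mathcal W$. With probability at least $1-\delta$, every average is within $\eta/8$ of $u^\circ_{H,\Psi}$ throughout its cube.

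The cubes cover $\mathcal Z_3$. For $H=F^\circ$, each $u^\circ_{H,\Psi}$ is constant, so the score is at most $\eta/4$. If $\operatorname{dist}(H,F^\circ)>\varepsilon$, Lemma B.3 gives a score above $3\eta/4$. The minimizer therefore satisfies $\operatorname{dist}(\hat F,F)\le2\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. ∎

### C. REMAINING PROOFS

#### 1) Proof of Theorem IV.4

Fix a phase, condition on the past, and put $\varepsilon'=\varepsilon/(12d)$. Since $q$ is a constant, $d\le(QK)^{O(1)}$.

*The features are accurate.* We show that, with probability at least $1-2\delta$, some vector $\beta$ satisfies

$$|\mu(x)-\langle\varphi(x),\beta\rangle|\le3\varepsilon'\qquad\text{for every active }x.\tag{11}$$

This is immediate for $s\le2$. For $s\ge3$, Theorem IV.5 gives $\operatorname{dist}(\hat F,F)\le\varepsilon_0$ except with probability $\delta$. Let $\theta^*$ collect the Chebyshev coefficients of $f_{ij}-\hat f_{ij}$ up to degree $K$. Then $\|\theta^*\|\le2\varepsilon_0$.

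Markov's polynomial inequality bounds the $p$th derivative of $\mathsf T_k\circ c$ by $O_p(K^{2p})$ for $k\le K$. In particular, $\|DH_\theta-D\hat F\|=O(NK^3\|\theta\|)$. For large $C_2$, this is at most $1/(2\kappa)$ on the ball $\|\theta\|\le2\varepsilon_0$. On that ball, $I-H_\theta$ is a diffeomorphism whose inverse Jacobian has norm at most $2\kappa$. There are three errors to bound.

- *Truncation.* Lemma B.1 gives $\operatorname{dist}(H_{\theta^*},F)=O(M\varrho^{-K})$. Its first two parts then give $|\hat\mu_{H_{\theta^*}}(x)-\hat\mu_F(x)|\le Q^{O(1)}\varrho^{-K}$. This is at most $\varepsilon'$ for large $C_1$.
- *Taylor remainder.* Implicit differentiation of (2) bounds the order-$q$ derivatives in $\theta$ by $(QK)^{O(1)}$ on the ball. The bound is uniform in the stored data, and its exponent does not depend on $C_2$. The remainder at $\theta^*$ is at most $(QK)^{O(1)}\varepsilon_0^q$, which is at most $\varepsilon'$ for large $C_2$.
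- *Sampling.* For $H=F$, the summands in (2) are independent, are bounded by $N(1+NM)$, and have mean $\mu(x)-h^\top\mathbb Ee$. Apply Hoeffding's inequality and a union bound over at most $2^N$ super arms. For large $C_3$, all sampling errors are at most $\varepsilon'$ except with probability $\delta$.

Thus (11) holds with $\beta$ consisting of $h^\top\mathbb Ee$ and the monomials in $\theta^*$ of degree less than $q$.

*Elimination is correct.* Payoffs have variance $Q^{O(1)}$. By Chebyshev's and Hoeffding's inequalities, median-of-means gives $|m_k-\mu(x^k)|\le3\varepsilon'$ for all $k$, except with probability $\delta$, when $C_3$ is large. Together with (11) and $|\gamma_k(x)|\le1$, this yields

$$|\tilde\mu(x)-\mu(x)|\le3\varepsilon'+6d\varepsilon'\le\varepsilon .$$

As long as no phase fails, all optimal super arms survive, and every survivor has gap at most $4\varepsilon$.

*Cost of a phase.* Every gap is at most $N\kappa$. Since $q\ge C_0$, step 1 lasts at most

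$$(Q/\varepsilon_0)^{C_0}\ln(1/\delta)\le(QK)^{O(1)}\varepsilon^{-1}\ln(1/\delta)$$

rounds. Steps 2 and 4 last at most $(N+1+d)n$ rounds and use only active super arms. Their gaps are at most $8N\kappa\varepsilon$, including in the first phase. Since $K=O(r+\ln Q)$, phase $r$ costs at most

$$(Qr)^{O(1)}\,2^r\ln(1/\delta).\tag{12}$$

*Summation.* A completed phase $r$ lasts at least $4^r$ rounds. Every phase begun by time $T$ therefore has $2^r\le2\sqrt T$. If the optimum is unique, it is the only survivor once $4\cdot2^{-r}<\Delta$, so every phase begun also has $2^r\le8/\Delta$.

Run $k$ has at most $T_k$ phases, each failing with probability at most $3T_k^{-2}$. Failures add at most $3N\kappa$ to its expected regret. Every run begun by time $T$ has $T_k\le T^2$, so $\sum_k\ln T_k\le4\ln T$. Summing (12) over phases and runs proves both bounds. ∎

#### 2) Proof of Theorem IV.6

We build a loop with $s$ links, each switched on by one secret base arm. While any link is off, the others preserve the law of the observations exactly. Auxiliary symbols are local to this proof.

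*Circuits.* Call a smooth function *admissible* if it vanishes at zero and has a compactly supported derivative. Such a function has the form $f\circ c$ with $f\in C^\infty(J)$. On a bounded interval, every smooth function that vanishes at zero agrees with an admissible one. Moreover, $ab=((a+b)^2-(a-b)^2)/4$.

It follows that any fixed expression in such functions, sums and products can be evaluated on bounded inputs by a fixed acyclic network of noise-free nodes. The evaluation is exact as long as none of those nodes is played.

Fix admissible functions with the following properties.

- $\phi$ takes values in $[0,1]$, is zero on $(-\infty,0]$ and is one on $[1/2,\infty)$.
- $\operatorname{clip}$ takes values in $[-1,1]$ and is the identity on $[-1/2,1/2]$.
- $\pi$ is zero on $(-\infty,2]$, and $\pi(p)=p-4$ on $[3,5]$.
- $\beta$ is not identically zero, takes values in $[0,1/2]$ and is supported in $[1/4,1/2]$.

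Let $\Theta_t$ rotate $u\in\mathbb R^2$ about the origin by the angle $t\beta(|u|^2)$, where $|u|$ is the Euclidean length. This is the flow of the divergence-free field $X(u)=\beta(|u|^2)(-u_2,u_1)$. It preserves area and the square $[-1,1]^2$. Let $\tau\in(0,1]$ be a small constant depending only on $s$.

*The reference network.* All signals are uniform on $[0,1]$. For $l\in\mathbb Z/s\mathbb Z$ and $1\le k\le n$, use the following nodes. The formulas omit a node's own signal, which is added if it is played.

1. *Selectors* $y_{lk}$ have no parents.
2. A *counter* computes $y_\Sigma=4\sum_{l,k}\phi(y_{lk})$.
3. *Rotors* $u_l=(u_{l1},u_{l2})$ have no parents. Their $2s$ noise coordinates are independent and uniform on $[-1,1]$. No other node has noise.
4. Circuits compute
$$g_{lk}=\phi(y_\Sigma-4s+1)\,\phi(y_{lk}),\qquad v_{lk}=\tau^{-1}\big(u_l-\Theta_{\tau g_{lk}u_{l-1,1}}(u_l)\big)$$
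exactly for $u\in[-1,1]^{2s}$. On that cube, $\|v_{lk}\|\le1/2$.
5. *Ports* compute $p_{lki}=4\phi(y_\Sigma-4s+3)+\operatorname{clip}(v_{lki})$ for $i=1,2$.
6. An *output* node computes $\operatorname{clip}(-\frac12\prod_lu_{l2})$ through successive multiplications.

The parameter $\tau$ enters these circuits only through $\sin(\tau t)/\tau$ and $(1-\cos(\tau t))/\tau$. Their edge slopes can therefore be bounded independently of $\tau$. There are $O_s(n)$ nodes. Choose $n=\Omega_s(N)$ and add isolated nodes to reach $N$. The payoff weights are $1$ on selectors, $1/8$ on the output and $0$ elsewhere.

*The hard instances.* For a secret $\omega\in\{1,\dots,n\}^s$, add two *return edges* into each rotor coordinate $u_{li}$, contributing

$$\tau\pi(p_{l\omega_li})-\tau\pi\big(4\phi(y_\Sigma-4s+3)\big).\tag{13}$$

All edge functions belong to a finite set $\mathcal D_s$ that does not depend on $n$ or $\omega$. Let $x^\omega$ be the super arm consisting of the $s$ selectors $(l,\omega_l)$.

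*Stability.* Write $DF=B+E$, where $B$ comes from the reference network and $E$ from the return edges. The reference network is acyclic with depth $O_s(1)$. Every node except the counter has bounded in-degree, and the parents of the counter are roots. Hence $G_0=(I-B)^{-1}$ has unit diagonal and entries $O_s(1)$, uniformly in $n$, $\tau$ and $y$.

The matrix $E$ has at most $2s$ nonzero rows and norm $O(\tau)$, so $\|G_0E\|=O_s(\tau)$. For small $\tau$, the inverse $G=(I-G_0E)^{-1}G_0$ exists and differs entrywise from $G_0$ by $O_s(\tau)$. This gives $\lambda=1/2$ and $\kappa=O_s(N)$. In particular, equilibria are unique.

*Fewer than $s$ selectors are played.* Then $y_\Sigma\le4s-3$, even if the counter is played. Every port is at most $2$, even if it is played. Both terms in (13) vanish, so the equilibrium is that of the reference network. Under the empty super arm, all node values are bounded by an absolute constant. This verifies Assumption IV.2.

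*Exactly $s$ selectors are played.* No other node is played. Condition on $z$, and write $g_l=g_{l\omega_l}$. For $u$ in the cube, (13) equals $\tau v_{l\omega_li}$. Indeed, if $y_\Sigma\le4s-1$, then $v=0$ and the two terms cancel. Otherwise $\phi(y_\Sigma-4s+3)=1$, and the ports lie in $[3,5]$.

With $e_l$ denoting the noise pair of rotor $l$, the rotor equations become

$$\Lambda(u)_l:=\Theta_{\tau g_lu_{l-1,1}}(u_l)=e_l .$$

Extend $\Lambda$ to $\mathbb R^{2s}$ by passing $u_{l-1,1}$ through an admissible function that is the identity on $[-1,1]$. Then $\mathrm{id}-\Lambda$ is $O(\tau)$-Lipschitz, so $\Lambda$ is a diffeomorphism for small $\tau$. It preserves both the cube and its complement. Thus $u=\Lambda^{-1}(e)$ lies in the cube and gives the equilibrium.

We have $\partial_t\Theta_t=(D\Theta_t)X$ and $\det D\Theta_t=1$. Factor $D\Theta$ out of each block row of $D\Lambda$. What remains is the identity plus entries in the columns of the first coordinates $u_{l1}$. Its determinant equals that of the $s\times s$ matrix with unit diagonal and entry $-\tau g_l\beta(|u_l|^2)u_{l2}$ in position $(l,l-1)$. The conditional density of $u$ on the cube is therefore

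$$4^{-s}\det D\Lambda(u)=4^{-s}\Big(1-\prod_l\tau g_l\,\beta(|u_l|^2)\,u_{l2}\Big).\tag{14}$$

If $x\ne x^\omega$, some $g_l$ is zero, so (14) is uniform. All other nodes are the same functions of $(z,u)$ in every instance. Together with the previous case, this shows that every super arm other than $x^\omega$ produces exactly the observation law of the reference network.

*Payoffs.* A super arm with fewer than $s$ selectors has mean at most $s/2-1/4$. One with $s$ selectors, other than $x^\omega$, has mean $s/2$. Under $x^\omega$, all $g_l$ equal one with probability at least $2^{-s}$. Let $\bar\beta>0$ be the average of $\beta(|u|^2)u_2^2$ over the square. Equation (14) gives

$$\mu(x^\omega)\ge s/2+\Delta_s,\qquad \Delta_s=\tfrac1{16}(\tau\bar\beta/2)^s .$$

*Regret.* Draw $\omega$ uniformly, and put $t=\min\{T,\lfloor n^s/2\rfloor\}$. Couple the policy's run with a run on the reference network until $x^\omega$ is first played. The reference run is independent of $\omega$ and tries at most $t$ super arms in $t$ rounds. With probability at least $1/2$, none of them is $x^\omega$.

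Some secret therefore has expected regret at least $\Delta_st/2$. Since $n=\Omega_s(N)$, the theorem follows for a sufficiently small $\gamma_s$. ∎
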